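\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{axiom}{Axiom}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Axiomatic Representation of Power\\ in Sharing Networks with \textit{a priori} Unions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Aleandri, Ciardiello and Di Liddo states that a power index on graphs with a priori unions and $n\geq3$ nodes belongs to an explicit two-parameter family whenever it satisfies seven axioms. We give a short, self-contained proof. Five axioms show that the power of a node is a sum of values of one function of two integers, and the other two determine that function.

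The proof uses only some instances of one axiom, Union Indifference. It therefore gives the theorem as stated, and the weakened axioms characterize the family exactly. The choice of instances matters. With Union Indifference taken literally, only the zero index satisfies the axioms. If mergers involving a node's own union are excluded altogether, the conclusion fails for $n\geq4$, and we determine all the indices that then arise.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In a technological sharing network, firms are divided into sectors and linked by licensing agreements. A firm gains influence when it licenses its technology outside its own sector, and again when its licensees pass the technology on. \citet{ACD} measure these two effects by the $(\alpha,\beta)$-power indices, in which $\alpha$ is the value of a license and $\beta$ that of a sublicense. Their main result, Theorem~21, states that every index satisfying seven axioms has this form. Their proof, the only one we know of, uses three preparatory lemmas and then passes through five increasingly general classes of networks. The aim of this paper is to replace it by one direct computation.

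In Section~\ref{sec:family}, we recall the model and the indices. In Section~\ref{sec:coop}, we recall the other representation in \citet{ACD}, which identifies the indices with Shapley values and is obtained there from a potential function. It follows in a few lines from the standard random-order argument, used for neighborhood games by \citet{Michalak}; see also \citet{BBHO} for the related $\beta$-measure. Nothing else in the paper depends on that section.

In Section~\ref{sec:axioms}, we turn to the main theorem. We first reduce an arbitrary network to stars with a standard partition. Only one function $f(p,q)$ is then unknown, and two of the axioms become an initial condition and a first-order recurrence for $f$. Computing a power measure one star at a time is a familiar method, found in the characterization of the $\beta$-measure by \citet{BG}. The individual operations that we use also occur in \citet{ACD}: the reduction to one external neighbor and the merging of outside unions in their Steps~4 and~5, and the transfer of isolated nodes in their Lemma~26. The simplification comes from performing these operations at the outset. No lemmas or intermediate classes of networks are then needed, nor any separate argument that $\alpha$ and $\beta$ are independent of the choices made.

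The same section settles a difficulty with the axiom of Union Indifference. As printed, the axiom allows a firm's own union to be merged with any other, provided the firm has no neighbor in its own union. Together with the remaining axioms, this forces the index to vanish. However, \citet{ACD} verify the axiom only for mergers that leave the firm's union untouched, and this may be the intended reading. Under that reading their theorem is false for four or more firms. We use a condition lying between the two readings. It is weaker than the printed axiom, so we obtain the theorem exactly as stated. It also holds for every $(\alpha,\beta)$-power index, so the proof does not rest on the degeneracy just described.

The proofs are collected in the Appendix.

\section{The family of power indices}\label{sec:family}

Fix a set $N=\{1,\dots,n\}$ of nodes, with $n\geq3$. A \emph{graph with a priori unions} is a pair $(E,\Pi)$, where $E$ is a set of two-element subsets of $N$ and $\Pi$ is a partition of $N$ into at least two nonempty sets, called unions. \citet{ACD} write partitions both as lists and as sets; we regard them as sets. Let $\mathcal G(N)$ be the set of all such pairs. A \emph{power index} is a map $\phi:\mathcal G(N)\to\mathbb R^n$.

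\paragraph{Preliminary notation}
For $(E,\Pi)\in\mathcal G(N)$, $i\in N$ and $S\subseteq N$, we write:
\begin{itemize}
\item[-] $S^i$ for the union containing $i$, and $S^{-i}:=N\setminus S^i$;
\item[-] $N(i)$ for the set of neighbors of $i$, with $N(i,S):=N(i)\cap S$ and $d_i(S):=|N(i,S)|$;
\item[-] $d_i^{\mathrm{int}}:=d_i(S^i)$ and $d_i^{\mathrm{ext}}:=d_i(S^{-i})$.
\end{itemize}
An edge is \emph{external} if it joins two different unions, and \emph{internal} otherwise. The elements of $N(i,S^{-i})$ are the \emph{external neighbors} of $i$. For $L\subseteq N\setminus\{j\}$, the \emph{star} with center $j$ and leaves $L$ is the edge set
\[
K(j,L):=\big\{\{j,l\}:l\in L\big\}.
\]

\begin{definition}[\citealp{ACD}]
For $(\alpha,\beta)\in\mathbb R^2$, the \emph{$(\alpha,\beta)$-power index} is
\begin{equation}\label{eq:index}
\varphi_i^{(\alpha,\beta)}(E,\Pi)=\sum_{j\in N(i,S^{-i})}\left(\alpha+\beta\,\frac{d_j(S^{-i})}{d_j(S^i)}\right).
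\end{equation}
\end{definition}
The denominators are positive because $i\in N(j,S^i)$. An empty sum is zero.

\section{On the cooperative representation}\label{sec:coop}

Given $(E,\Pi)$ and $(\alpha,\beta)$, \citet{ACD} consider the transferable utility game
\[
\nu(T)=\alpha\sum_{i\in T}d_i^{\mathrm{ext}}
+\beta\sum_{S\in\Pi}\ \sum_{\substack{j\in N\setminus S\\ N(j,S)\cap T\neq\emptyset}}d_j(N\setminus S),
\qquad T\subseteq N.
\]
The Shapley value $\mathrm{Sh}_i(\nu)$ is the expectation of $\nu(T\cup\{i\})-\nu(T)$, where $T$ is the set of predecessors of $i$ in a uniformly random ordering of $N$ \citep{Shapley}.

\begin{theorem}[{\citealp[Theorem~15]{ACD}}]\label{thm:shapley}
For every $i\in N$, we have $\mathrm{Sh}_i(\nu)=\varphi_i^{(\alpha,\beta)}(E,\Pi)$.
\end{theorem}

\section{On the axiomatic representation}\label{sec:axioms}

We begin with the seven axioms of \citet{ACD}. Each is a condition on a power index $\phi$, imposed for all graphs and nodes to which it applies.

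\begin{axiom}[Edge Nullity (EN)]
$\phi_i(\emptyset,\Pi)=0$.
\end{axiom}

\begin{axiom}[Inter-Union Neighborhood (IUN)]
$\phi_i(E,\Pi)=\phi_i(E_i^*,\Pi)$, where $E_i^*$ consists of the edges of $E$ that contain an external neighbor of $i$.
\end{axiom}

\begin{axiom}[Anonymity (A)]
$\phi_i(E,\Pi)=\phi_{\sigma i}(\sigma E,\sigma\Pi)$ for every permutation $\sigma$ of $N$.
\end{axiom}

\begin{axiom}[Linearity (Li)]
If $d_i^{\mathrm{ext}}\geq1$, then
\[
\phi_i(E,\Pi)=\sum_{j\in N(i,S^{-i})}\phi_i(E^{i,j},\Pi),
\]
where $E^{i,j}$ is obtained from $E$ by deleting all external edges at $i$ except $\{i,j\}$.
\end{axiom}

\begin{axiom}[Union Indifference (UI)]
Let $|\Pi|\geq3$, and let $S,S'\in\Pi$ be distinct unions with $N(i,S)=\emptyset$ and $S'\neq S^i$. Then $\phi_i(E,\Pi)$ does not change when $S$ and $S'$ are merged.
\end{axiom}

The condition $|\Pi|\geq3$ only ensures that the merged graph lies in $\mathcal G(N)$. The last two axioms concern stars.

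\begin{definition}[Unanimity Graph]
A \emph{unanimity graph} is a pair $(E,\Pi)$ in which $|\Pi|=2$ and $E$ is a star with at least one external edge.\footnote{This restates the degree conditions of \citet[Definition~17]{ACD}. As their Figure~4(a) shows, the center may have neighbors in its own union.} It is \emph{local} if it has no internal edge. A \emph{hub} is a node that lies on every external edge; in particular, the center is a hub.
\end{definition}

\begin{axiom}[Constant Increment (ConI)]
Fix a partition $\Pi$ into two unions and distinct nodes $j,k$ in the same union. Then the increment
\[
\sum_{i\in N(j,S^{-j})}\big[\phi_i(E\cup\{\{j,k\}\},\Pi)-\phi_i(E,\Pi)\big]
\]
is the same for all unanimity graphs $(E,\Pi)$ with hub $j$ and $\{j,k\}\notin E$.
\end{axiom}

\begin{axiom}[Balancedness (Ba)]
If $(E,\Pi)$ is a local unanimity graph with hub $j$, then
\[
\phi_j(E,\Pi)=\sum_{i\in N(j,S^{-j})}\phi_i(E,\Pi).
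\]
\end{axiom}

Our proof needs only the following part of (UI).

\begin{axiom}[Restricted Union Indifference (RUI)]
The requirement in (UI) holds in each of the following two cases:
\begin{itemize}
\item[(a)] $S\neq S^i$;
\item[(b)] $S=S^i$, and every node of $S'$ is isolated.
\end{itemize}
\end{axiom}

In case (a), two other sectors merge. In case (b), the sector of firm $i$ absorbs firms that have no agreements at all.

\begin{theorem}\label{thm:main}
Let $n\geq3$. A power index $\phi$ satisfies (EN), (IUN), (A), (Li), (RUI), (ConI) and (Ba) if and only if $\phi=\varphi^{(\alpha,\beta)}$ for some $(\alpha,\beta)\in\mathbb R^2$.
\end{theorem}

Since (UI) implies (RUI), we recover the main theorem of \citet{ACD} and its nonnegative version.

\begin{corollary}[{\citealp[Theorems~21 and~22]{ACD}}]\label{cor:source}
If $\phi$ satisfies (EN), (IUN), (A), (Li), (UI), (ConI) and (Ba), then $\phi=\varphi^{(\alpha,\beta)}$ for some $(\alpha,\beta)\in\mathbb R^2$. If, in addition, $\phi$ and the increments in (ConI) are nonnegative, then $\alpha,\beta\geq0$.
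\end{corollary}

The final result is not needed for the two above. It explains why we work with (RUI), by describing what happens when more mergers, or fewer, are covered.

\begin{proposition}\label{prop:readings}
Let $n\geq3$, and let $\phi$ be a power index.
\begin{enumerate}
\item $\phi$ satisfies (EN), (IUN), (A), (Li), (ConI), (Ba) and the unrestricted axiom (UI) if and only if $\phi=0$.
\item $\phi$ satisfies (EN), (IUN), (A), (Li), (ConI), (Ba) and case (a) of (RUI) if and only if there are real numbers $\alpha_s,\beta_s$, for $1\leq s\leq n-1$, such that $\alpha_s=\alpha_{n-s}$ and
\[
\phi_i(E,\Pi)=\varphi_i^{(\alpha_s,\beta_s)}(E,\Pi)\qquad\text{whenever }|S^i|=s.
\]
\end{enumerate}
\end{proposition}

\begin{example}\label{ex:size}
The index $\phi_i(E,\Pi)=|S^i|\,|S^{-i}|\,d_i^{\mathrm{ext}}$ has the form in part~2, with $\alpha_s=s(n-s)$ and $\beta_s=0$. Let $E$ consist of one external edge at $i$. Then $\phi_i$ equals $n-1$ if $|S^i|=1$ and $2(n-2)$ if $|S^i|=2$, whereas $\varphi_i^{(\alpha,\beta)}$ equals $\alpha$ in both cases. For $n\geq4$, therefore, $\phi$ is not an $(\alpha,\beta)$-power index, and case (b) cannot be dropped from Theorem~\ref{thm:main}.
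\end{example}

The example also shows that Anonymity does not make $\alpha$ independent of the partition, although Step~1 of the original proof asserts this. Permutations preserve the sizes of the unions, and it is case (b) that lets us compare different sizes.

\section*{Concluding Remarks}

The proof assigns a definite role to each axiom. Edge Nullity, Inter-Union Neighborhood and Linearity express a firm's power as a sum over its licensees. Anonymity and Restricted Union Indifference make each term depend on two degrees only. Balancedness then gives the constant part $\alpha$ of each term, and Constant Increment gives the part proportional to $\beta$. We have not examined the logical independence of the axioms, apart from the role of case (b) shown in Example~\ref{ex:size}.

\section*{Appendix: Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:shapley}]
When $i$ joins its predecessors, the worth grows by $\alpha d_i^{\mathrm{ext}}$, plus $\beta d_j(S^{-i})$ for each external neighbor $j$ of $i$ such that $i$ comes first among the elements of $N(j,S^i)$. This event has probability $1/d_j(S^i)$. Taking expectations gives \eqref{eq:index}.
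\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Suppose that $\phi$ satisfies the axioms. For a node $j$, disjoint sets $P,Q\subseteq N\setminus\{j\}$ and a node $i\in P$, put
\[
f(p,q):=\phi_i\big(K(j,P\cup Q),\{P,N\setminus P\}\big),\qquad p=|P|,\quad q=|Q|.
\]
Any two choices of $(i,j,P,Q)$ with the same $p$ and $q$ differ by a permutation of $N$. By (A), $f$ is thus well defined for $p\geq1$, $q\geq0$ and $p+q\leq n-1$.

\medskip\noindent\emph{STEP 1: reduction to $f$.}
We claim that, for every $(E,\Pi)$ and every $i$,
\begin{equation}\label{eq:sum}
\phi_i(E,\Pi)=\sum_{j\in N(i,S^{-i})}f\big(d_j(S^i),d_j(S^{-i})\big).
\end{equation}
If $i$ has no external neighbor, both sides vanish by (IUN) and (EN). Otherwise, expand $\phi_i(E,\Pi)$ by (Li) and consider the term indexed by $j$. In $E^{i,j}$, node $j$ is the only external neighbor of $i$ and has kept all its edges. By (IUN), the term equals $\phi_i(K,\Pi)$, where
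\[
K=K(j,P\cup Q),\qquad P=N(j,S^i),\qquad Q=N(j,S^{-i}).
\]
It remains to replace $\Pi$ by $\{P,N\setminus P\}$. The only neighbor of $i$ in $K$ is $j$. So (RUI)(a) lets us merge the unions other than $S^i$ and $S^j$ into $S^j$, one at a time, reaching $\{S^i,S^{-i}\}$. If $Z:=S^i\setminus P$ is empty, we are done. If not, its nodes are isolated in $K$, and
\[
\phi_i\big(K,\{S^i,S^{-i}\}\big)=\phi_i\big(K,\{P,Z,S^{-i}\}\big)=\phi_i\big(K,\{P,N\setminus P\}\big).
\]
Both equalities apply (RUI) to the middle partition: the first is case (b) with $(S,S')=(P,Z)$, and the second is case (a) with $(S,S')=(Z,S^{-i})$. This proves \eqref{eq:sum}.

\medskip\noindent\emph{STEP 2: computation of $f$.}
Put $\alpha:=f(1,0)$ and $\beta:=f(1,1)-f(1,0)$; the latter is defined because $n\geq3$. Take $i,j,P,Q$ as in the definition of $f$, fix the partition $\{P,N\setminus P\}$, and evaluate all powers by \eqref{eq:sum}. Axiom (Ba), applied to $K(j,P)$, reads
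\[
p\,f(1,0)=p\,f(p,0).
\]
If $p+q\leq n-2$, choose $k\notin P\cup Q\cup\{j\}$. Axiom (ConI), applied to $K(j,P\cup Q)$ and $K(j,\{i\})$, reads
\[
p\,\big[f(p,q+1)-f(p,q)\big]=f(1,1)-f(1,0).
\]
Hence $f(p,q)=\alpha+\beta q/p$ throughout the domain of $f$, and \eqref{eq:sum} becomes $\phi=\varphi^{(\alpha,\beta)}$.

\medskip\noindent\emph{The converse.}
The index \eqref{eq:index} clearly satisfies (EN) and (A). Its term indexed by $j$ depends only on $S^i$ and the edges at $j$, which gives (IUN) and (Li). A merger of type (a) leaves $S^i$ unchanged, and one of type (b) adds only isolated nodes to it. Neither changes the range or the terms of the sum, so (RUI) holds.

Finally, suppose that $|\Pi|=2$, that $d_j^{\mathrm{ext}}\geq1$, and that $j$ lies on every external edge. Each external neighbor of $j$ then has $j$ as its only external neighbor, so
\[
\sum_{i\in N(j,S^{-j})}\varphi_i^{(\alpha,\beta)}(E,\Pi)=\alpha\,d_j^{\mathrm{ext}}+\beta\,d_j^{\mathrm{int}}.
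\]
A new internal edge at $j$ adds $\beta$ to this sum, which gives (ConI). If there are no internal edges, the sum and $\varphi_j^{(\alpha,\beta)}(E,\Pi)$ both equal $\alpha\,d_j^{\mathrm{ext}}$, which gives (Ba).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:source}]
Every instance of (RUI) is an instance of (UI), so Theorem~\ref{thm:main} applies. In its proof, $\alpha$ is a value of $\phi$ and $\beta$ is one of the increments in (ConI). This gives the second assertion.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:readings}]
\emph{Part 1.} The zero index satisfies all the axioms. Conversely, the axioms give $\phi=\varphi^{(\alpha,\beta)}$ by Corollary~\ref{cor:source}. Let $\Pi=\{\{1\},\{2\},N\setminus\{1,2\}\}$. Node $1$ has power $\alpha$ in $K(2,\{1\})$ and power $\alpha+\beta$ in $K(2,\{1,3\})$. Axiom (UI) allows us to merge $S=\{1\}$ with $S'=\{2\}$, after which node $1$ has no external neighbor in either graph. Hence $\alpha=\alpha+\beta=0$.

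\medskip\noindent\emph{Part 2.} Suppose that $\phi$ satisfies the listed axioms. Step~1 of the proof of Theorem~\ref{thm:main} reaches the partition $\{S^i,S^{-i}\}$ without using case (b). By (A), the value $\phi_i(K,\{S^i,S^{-i}\})$ depends only on $s=|S^i|$, $p=|P|$ and $q=|Q|$. Call it $f_s(p,q)$, where $1\leq p\leq s$ and $0\leq q\leq n-s-1$. Then \eqref{eq:sum} holds with $f_{|S^i|}$ in place of $f$.

Put $\alpha_s:=f_s(1,0)$. Put $\beta_s:=f_s(1,1)-f_s(1,0)$ for $s\leq n-2$, and $\beta_{n-1}:=0$. Repeat Step~2 with a partition $\{S,N\setminus S\}$, where $|S|=s$, $P\subseteq S$, and $j$, $k$ and $Q$ lie outside $S$. Axioms (Ba) and (ConI) now read
\[
f_s(p,0)=\alpha_{n-s},\qquad
p\,\big[f_s(p,q+1)-f_s(p,q)\big]=\beta_s\quad(q\leq n-s-2).
\]
Taking $p=1$ in the first equation gives $\alpha_s=\alpha_{n-s}$. Therefore $f_s(p,q)=\alpha_s+\beta_s q/p$, as required.

Conversely, let $\phi$ have the stated form. In any one instance of (EN), (IUN), (A), (Li), (RUI)(a) or (ConI), all the nodes whose powers appear lie in unions of the same size $s$. The instance therefore holds, because it holds for $\varphi^{(\alpha_s,\beta_s)}$. In (Ba), with $s=|S^j|$, the two sides are $\alpha_s d_j^{\mathrm{ext}}$ and $\alpha_{n-s}d_j^{\mathrm{ext}}$, which are equal.
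\end{proof}

\end{document}
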